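\documentclass[preprint]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newdefinition{Definition}{Definition}
\newdefinition{Remark}{Remark}
\newproof{pf}{Proof}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{The boundary conditions for which flipping symmetrizes image deblurring: characterization, accuracy and regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Flipping makes a blurring matrix symmetric under zero boundary conditions, but in general not under the more accurate reflective and anti-reflective ones. We determine, in every dimension, all linear boundary conditions for which the flipped matrices of all point spread functions (PSFs) are self-adjoint in one inner product. Those for which, in addition, no eigenvalue ever exceeds the generating function in maximum modulus are exactly the best linear predictors of stationary random scenes. For square-summable boundary conditions, tested on PSFs of all sizes and signs, reality of the spectra already forces the common inner product. For every $r$ we construct a boundary condition of this class with model error $O((m/n)^r)$ on $C^r$ scenes, where $m$ is the radius of the PSF and $n\ge4rm$ is the side of the image. Its inner product is ill conditioned. Nevertheless, for nonnegative normalized PSFs and under H\"older source conditions, MINRES in that inner product, stopped by the discrepancy principle and followed by $\lceil r/2\rceil$ reblurring steps, attains the optimal rate in the Euclidean norm. The constants are independent of the image size, the PSF and the noise level.
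\end{abstract}

\begin{keyword}
Image deblurring, boundary conditions, flipped Toeplitz matrices, spectral localization, MINRES, iterative regularization\\ 65F10, 65F22, 15B05, 94A08
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

A real multilevel Toeplitz matrix becomes symmetric when the order of its rows is reversed. Pestana and Wathen \cite{PW} used this flipping to solve nonsymmetric Toeplitz systems by MINRES \cite{PS}. Much is now known about the resulting matrices, as regards eigenvalue distribution \cite{FFHMS,MP}, localization \cite{BEGMSV} and preconditioning \cite{Pestana}. Donatelli, Ferrari and Gazzola \cite{DFG} brought the idea to image deblurring with a nonsymmetric point spread function (PSF). There the blurring matrix $A$ is Toeplitz if the scene is assumed to vanish outside the field of view.

That assumption is seldom realistic, and reflective \cite{NCT} or anti-reflective \cite{Serra03} boundary conditions (BCs) are usually preferred. With them the flipped matrix $YA$ is no longer symmetric. Ferrari, Furci and Serra-Capizzano \cite{FFS} showed that its eigenvalues are still distributed as $\pm|f|$, where $f$ is the generating function of the PSF. In their experiments, however, about a third of the eigenvalues are not real, and the more accurate of the two BCs gives the less symmetric matrix. They advise weighing accuracy against symmetry, and they leave sharper spectral localization as an open problem. A distribution result also gives no bound on the error of the restored image.

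Here we ask which BCs are \emph{exactly} compatible with flipping, and how accurate they can be. It turns out that the conflict between accuracy and symmetry is caused by the Euclidean inner product. Once the inner product may be chosen, the most accurate BCs are symmetric. The results hold in every dimension.

\begin{enumerate}
\item The flipped matrices of all PSFs of radius at most $m$, with $m\ge1$, are self-adjoint in a common inner product if and only if the BC is interpolation by the translates of a single kernel with a positive definite interpolation matrix (Theorem \ref{th:kernel}). For square-summable BCs, this is forced as soon as the spectrum is real for all real PSFs of all radii (Theorem \ref{th:rigid}).
\item Self-adjointness together with the localization $\sigma(YA)\subset[-\|f\|_\infty,\|f\|_\infty]$, for all real PSFs of all radii, holds if and only if the BC minimizes the mean square model error for some stationary random scene (Theorem \ref{th:main}). The localization also holds for polynomial extrapolation (Corollary \ref{cor:local}).
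\item For every $r$ there is such a BC whose model error on $C^r$ scenes is $O((m/n)^r)$, for nonnegative normalized PSFs of radius at most $m$ and images of side $n\ge4rm$ (Theorem \ref{th:sobolev}). The zero, reflective and anti-reflective BCs are limited to the exponents $1/2$, $3/2$ and $5/2$.
\item High accuracy makes the inner product ill conditioned (Proposition \ref{prop:price}). Even so, in the setting of item 3, MINRES in that inner product followed by $\lceil r/2\rceil$ reblurring steps has the optimal H\"older rates in the Euclidean norm, uniformly in $n$, $m$ and the PSF (Theorem \ref{th:reg}). Corollary \ref{cor:scene} gives an error bound for random scenes that are not assumed to obey the BC.
\end{enumerate}

Several ingredients have a history. Best linear prediction, or kriging, is classical \cite{Stein}. Extending a series by optimal forecasts before filtering it is standard in seasonal adjustment \cite{Pierce}, and a statistical treatment of the exterior pixels in deblurring was proposed by Calvetti and Somersalo \cite{CS}. Other boundary models of high order are due to Donatelli \cite{Don}. Our proof that prediction implies localization is the Rayleigh quotient argument of Toeplitz preconditioning \cite{Serra96,Pestana}. We have not found the connection between prediction and flipping, or the converse statements, in the literature. The closest precedent for item 4 is the work of Donatelli and Hanke \cite{DH}. For symmetric PSFs and anti-reflective BCs, they obtained error bounds for the reblurring method of \cite{DS} that are uniform in $n$ in spite of an ill conditioned eigenbasis.

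Section \ref{sec:notation} fixes the notation and proves two tools. Section \ref{sec:BCs} introduces the relevant BCs. They are characterized in Section \ref{sec:main-I}, and accuracy and regularization are treated in Section \ref{sec:main-II}. A small example is worked out in Section \ref{sec:ex}, and Section \ref{sec:end} lists the questions that remain.

\section{Notation and preliminaries}\label{sec:notation}

Let $d\ge1$ and $n\ge2$. The field of view is $\Omega=\{0,\dots,n-1\}^d$, it has $N=n^d$ pixels, and $R$ denotes restriction to $\Omega$. We put $\Omega_m=\{-m,\dots,n-1+m\}^d$ and $\Omega_\infty=\Z^d$. The coordinate vectors are $e_1,e_2,\dots$, the unit impulse at $j$ is $\one_j$, and $\iota^2=-1$. The flip is
\[
(Yx)_i=x_{\bar i},\qquad \bar i=(n-1-i_1,\dots,n-1-i_d).
\]
For a real sequence $a$ we write $T(a)=[a_{i-k}]_{i,k\in\Omega}$. Then $YT(a)Y=T(a)^T$. Hence $YT(a)$ is symmetric, and $Y$ commutes with $T(a)$ whenever $T(a)$ is symmetric.

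The Euclidean and spectral norms are denoted by $\|\cdot\|$. If $H$ is symmetric positive definite (SPD), then $\|x\|_H^2=x^*Hx$, and a real matrix $B$ is \emph{$H$-self-adjoint} if $HB$ is symmetric. Such a matrix is diagonalizable with real eigenvalues, so functions such as $|B|^\nu$ are defined.

\subsection{The blurring model}

A PSF is a finitely supported real sequence $h$ on $\Z^d$, and its generating function is $f(\theta)=\sum_jh_j{\rm e}^{\iota j\cdot\theta}$. It has radius at most $m$ if it is supported in $[-m,m]^d$, and it is normalized if $\sum_jh_j=1$. No symmetry of $h$ is assumed.

\begin{Definition}
A \emph{BC of depth} $m\in\{1,2,\dots,\infty\}$ is a linear map $E:\R^\Omega\to\R^{\Omega_m}$ with $RE=I$. For a PSF $h$ of radius at most $m$, the blurring matrix $A=A(h)$ is given by
\[
(Ax)_i=\sum_jh_j\,(Ex)_{i-j},\qquad i\in\Omega .
\]
The \emph{model error} for a scene $u:\Z^d\to\R$ is $R(h*u)-ARu$.
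\end{Definition}

We put $A'=YAY$, so that $(YA)^2=A'A$. For the classical BCs, $A'$ is the blurring matrix of the rotated PSF, that is, the reblurring matrix of \cite{DS}.

For $d=1$, the zero, periodic, reflective and anti-reflective BCs give $x_{-j}$ the values $0$, $x_{n-j}$, $x_{j-1}$ and $2x_0-x_j$, respectively. They act in the same way at the other end, and axis by axis when $d>1$. To compare their accuracy, take $h=\one_{me_1}$ and $u_i=U(i/n)$, with $U(t)=1$, $t_1$, $t_1$ and $t_1^2$, respectively. The errors at depth $j$ are $1$, $1$, $(2j-1)/n$ and $2j^2/n^2$. After division by $\sqrt N$, the norms of the model errors are therefore of exact order
\begin{equation}\label{eq:classical}
(m/n)^{1/2},\qquad (m/n)^{1/2},\qquad (m/n)^{3/2},\qquad (m/n)^{5/2}.
\end{equation}

\subsection{Spectral tools}

The first tool turns reality of eigenvalues into an algebraic identity. Cycle conditions of this kind are familiar from Kolmogorov's reversibility criterion and from the theory of real stable determinantal polynomials.

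\begin{Lemma}\label{lem:cycle}
Let $K$ be a real $3\times3$ matrix with nonzero off-diagonal entries. If $DK$ has real spectrum for every real diagonal matrix $D$, then $K_{12}K_{23}K_{31}=K_{21}K_{32}K_{13}$.
\end{Lemma}

\begin{pf}
The choice $D={\rm diag}(d_1,d_2,0)$ gives
\[
(d_1K_{11}-d_2K_{22})^2+4d_1d_2K_{12}K_{21}\ge0\qquad\text{for all }d_1,d_2\in\R .
\]
This excludes $K_{11}=0$, and in the same way all diagonal entries are nonzero. The hypothesis and the conclusion are invariant under row scalings and diagonal similarities. We scale the rows so that the diagonal entries equal $1$. The choices $(d_1,d_2)=(1,\pm1)$ then give $0<K_{12}K_{21}\le1$. After a diagonal similarity $K_{12}=K_{21}$, and the leading $2\times2$ block $K_0$ is positive semidefinite.

Let $y\in\R^2$ be such that $y$ and $K_0y$ have no zero entry. Put $d_a=y_a/(K_0y)_a$ and $M={\rm diag}(d_1,d_2,0)K$. Then $M$ has the eigenvalue $1$, with right eigenvector $(y^T,0)^T$ and left eigenvector $(y^T,0)K$. Their product is $y^TK_0y>0$, and the leading block of $M$ is not scalar, so this eigenvalue is simple.

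Consider $\phi(\zeta)=e_3^TK(\zeta I-M)^{-1}e_3$. For real $t$,
\[
\det\bigl(\zeta I-{\rm diag}(d_1,d_2,t)K\bigr)=\det(\zeta I-M)\,(1-t\phi(\zeta)).
\]
Thus $\phi$ takes no nonzero real value in the upper half-plane. Being an open map, it takes no real value there. Since $\phi(\zeta)\sim1/\zeta$ at infinity, ${\rm Im}\,\phi<0$ in the upper half-plane, and the residue at $\zeta=1$ is nonnegative. That residue is
\[
(K_{31}y_1+K_{32}y_2)(K_{13}y_1+K_{23}y_2)\,/\,y^TK_0y .
\]
Two linear forms whose product is nonnegative on a dense set are proportional. Hence $K_{31}K_{23}=K_{32}K_{13}$, which is the claim. \qed
\end{pf}

The second tool concerns MINRES. Optimal rates for conjugate gradient type methods go back to Nemirovskii \cite{Nem}. Hanke \cite{Hanke} treats semidefinite operators and, for indefinite ones, the range restricted method MR-II; see also \cite{KS}. Flipped matrices are indefinite and we want to use plain MINRES, so we give a proof. It follows the method of \cite{Nem,Hanke}, with a two-sided test polynomial.

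\begin{Theorem}\label{th:minres}
Let $B$ be $H$-self-adjoint, let $\nu,\rho,\delta>0$ and $\tau>1$, and assume that
\[
x=|B|^\nu w,\qquad \|w\|_H\le\rho,\qquad \|b-Bx\|_H\le\delta .
\]
Let $x_0=0$, and let $x_k$ minimize $\|b-Bx_k\|_H$ over ${\rm span}\{b,\dots,B^{k-1}b\}$. Then there is a first index $k$ with $\|b-Bx_k\|_H\le\tau\delta$, and for this index
\[
\|x_k-x\|_H\le C\rho^{1/(\nu+1)}\delta^{\nu/(\nu+1)},
\]
where $C$ depends only on $\nu$ and $\tau$.
\end{Theorem}

\begin{pf}
Replace $B,b,x$ by $B/\epsilon$, $b/\delta$, $\epsilon x/\delta$, where $\epsilon=(\delta/\rho)^{1/(\nu+1)}$. Then $\delta=\rho=1$, and we must bound the error by a constant. Let $\mu$ be the spectral measure of $b$, so that $\|\phi\|_\mu^2:=\int\phi^2\,{\rm d}\mu=\|\phi(B)b\|_H^2$. The assumptions give
\begin{equation}\label{eq:source}
\|\phi\|_\mu\le\sup_\lambda|\phi(\lambda)|+\sup_\lambda|\lambda|^{\nu+1}|\phi(\lambda)| .
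\end{equation}
In particular $\mu(\{0\})\le1$. A polynomial that equals $1$ at the origin and vanishes at the nonzero atoms of $\mu$ therefore has norm at most $1$. Hence the stopping index $k$ exists, and $\mu$ has at least $k$ nonzero atoms. If $k=0$, then $\|Bx\|_H\le\tau+1$, and splitting the spectrum at $|\lambda|=1$ gives $\|x\|_H\le\tau+2$. So let $k\ge1$.

\emph{Step 1: the extremal polynomials.} Let $\Pi$ be the space of real polynomials of degree less than $k$, on which $\|\cdot\|_\mu$ is a norm, and let $\mathcal K$ be its reproducing kernel. For $s\in\R$ put
\[
\ell(s)=\min\{\|q\|_\mu:\ q\in\Pi,\ q(s)=1\}=\mathcal K(s,s)^{-1/2}.
\]
The minimizer is $p_s=\mathcal K(\cdot,s)/\mathcal K(s,s)$, and
\begin{equation}\label{eq:repro}
\int p_sq\,{\rm d}\mu=q(s)\,\ell(s)^2\quad(q\in\Pi),\qquad (\log\ell)'(s)=-p_s'(s).
\end{equation}
The polynomial $p_0$ is the residual polynomial at step $k-1$, so $\ell(0)>\tau$.

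The zeros of $p_s$ are real and simple. Otherwise $p_s$ would have a nonnegative quadratic factor $\pi$. Taking $q=(\lambda-s)^2p_s/\pi$ in \eqref{eq:repro} would show that $(\lambda-s)p_s$ vanishes at every atom of $\mu$, although it has fewer than $k$ distinct real zeros.

\emph{Step 2: a test polynomial.} Write $t=\lambda-s$ and $p_s=\prod_j(1-t/t_j)$. We claim that there is a number $\beta=\beta(s)\ge0$ such that
\begin{equation}\label{eq:beta}
|p_s'(s)|\le\beta,\qquad \sum_jt_j^{-2}\le\beta^2,\qquad \ell(s)\le1+2^\nu|s|^{\nu+1}+C_\nu\beta^{-\nu-1}.
\end{equation}
If $p_s$ is constant, take $\beta=0$; the last inequality is then vacuous. Otherwise put $\kappa=-2p_s'(s)=2\sum_j1/t_j$. By the symmetry $t\mapsto-t$ we may assume $\kappa\ge0$, so that some $t_j$ is positive. Let $1/a_+$ be the smallest positive $t_j$. Let $-1/a_-$ be the largest negative one, with $a_-=0$ if there is none, in which case $\kappa\ge2a_+$. Define
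\[
\begin{array}{lll}
\Theta=\dfrac{1+(\kappa-a_+)t}{1-a_+t}, & \mathcal I=\Bigl(-\dfrac1{\kappa-a_+},\dfrac1{a_+}\Bigr), & \text{if }\kappa\ge a_++a_-,\\[3mm]
\Theta=\dfrac{(1+\eta t)^2}{(1-a_+t)(1+a_-t)}, & \mathcal I=\Bigl(-\dfrac1{a_-},\dfrac1{a_+}\Bigr), & \text{if }\kappa<a_++a_-,
\end{array}
\]
where in the second case $\eta=(\kappa-a_++a_-)/2\in(-a_+,a_-)$. In both cases $p_s\Theta\in\Pi$, and at $t=0$ we have $\Theta=1$ and $\Theta'=\kappa$. Consequently
\[
\Psi:=p_s^2\,\Theta=\prod_l(1-\xi_lt),\qquad \xi_l\in\R,\qquad \sum_l\xi_l=0 .
\]
All the factors are positive on $\mathcal I$, and $\Psi\le0$ outside $\mathcal I$.

Put $\beta^2=\sum_l\xi_l^2$. The $\xi_l$ include all the $1/t_j$, and in the first case also $a_+-\kappa$. Hence $\kappa\le2\beta$, and the first two inequalities in \eqref{eq:beta} hold. Since $\log(1-y)+y\le-y^2/(2+2|y|)$ for $y<1$, and $|\xi_l|\le\beta$, we have
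\[
\Psi_+:=\max\{\Psi,0\}\le\exp\Bigl(-\frac{\beta^2t^2}{2+2\beta|t|}\Bigr).
\]
By \eqref{eq:repro}, $\ell(s)^2=\int\Psi\,{\rm d}\mu\le\|\Psi_+^{1/2}\|_\mu^2$. The third inequality now follows from \eqref{eq:source} and $|\lambda|^{\nu+1}\le2^\nu(|s|^{\nu+1}+|t|^{\nu+1})$.

\emph{Step 3: a lower bound for $\ell$ near the origin.} Fix $1<\tau_0<\tau_1<\tau$, and choose $t_*>0$ with $1+2^\nu t_*^{\nu+1}\le\tau_0$. If $|s|\le t_*$ and $\ell(s)\ge\tau_1$, then \eqref{eq:beta} gives
\[
\beta(s)\le\beta_0:=\bigl(C_\nu/(\tau_1-\tau_0)\bigr)^{1/(\nu+1)},
\]
and so $|(\log\ell)'(s)|\le\beta_0$. Decrease $t_*$ so that $\beta_0t_*\le\min\{1/2,\log(\tau/\tau_1)\}$. Starting from $\ell(0)>\tau$, the function $\ell$ then cannot reach $\tau_1$ in $[-t_*,t_*]$, and
\begin{equation}\label{eq:ell}
\ell(s)\ge\frac{\tau_1}{\tau}\,\ell(0)\qquad\text{for }|s|\le t_* .
\end{equation}

\emph{Step 4: the last iteration.} Let $p$ be the residual polynomial at step $k$. Put $q=(p_0-p)/\lambda\in\Pi$ and $M=\max_{|\lambda|\le t_*}|q(\lambda)|$. We have $\|\lambda q\|_\mu\le2\ell(0)$, and $\mu([-t_*,t_*])^{1/2}\le\tau_0$ by \eqref{eq:source}. Together with \eqref{eq:ell} and $\ell(0)>\tau$, this gives
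\[
\frac{\tau_1}{\tau}\,\ell(0)M\le\|q\|_\mu\le\tau_0M+\frac{2\ell(0)}{t_*}\le\frac{\tau_0}{\tau}\,\ell(0)M+\frac{2\ell(0)}{t_*}.
\]
So $M\le2\tau/(t_*(\tau_1-\tau_0))$. Moreover, for $|\lambda|\le t_*$, the bounds \eqref{eq:beta} at $s=0$ give
\[
|\log p_0(\lambda)|\le\beta_0|\lambda|+\beta_0^2\lambda^2\le\tfrac32\beta_0|\lambda| .
\]
Hence $Q=(1-p)/\lambda=(1-p_0)/\lambda+q$ is bounded by a constant $C'$ on $[-t_*,t_*]$. Let $\chi$ be the spectral projector of $B$ for this interval. Since $x_k=Q(B)b$,
\[
\|x_k-x\|_H\le\|\chi x_k\|_H+\|\chi x\|_H+\frac{\|B(x_k-x)\|_H}{t_*}\le C'\tau_0+t_*^\nu+\frac{\tau+1}{t_*}.
\]
All these constants depend only on $\nu$ and $\tau$. \qed
\end{pf}

\section{Kernel and prediction boundary conditions}\label{sec:BCs}

A \emph{covariance} is a sequence $c_j=\int{\rm e}^{-\iota j\cdot\theta}\,{\rm d}\mu(\theta)$, $j\in\Z^d$, where $\mu$ is a finite positive measure on $(\R/2\pi\Z)^d$ that is invariant under $\theta\mapsto-\theta$. By Herglotz's theorem, these are exactly the sequences with $c_{i-k}=\mathbb E[u_iu_k]$ for some centred real stationary random field $u$.

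\begin{Definition}
Let $c$ be a real sequence on $\Omega_m-\Omega$ such that $T(c)$ is SPD. The \emph{kernel BC} $E_c$ of depth $m$ is
\[
(E_cx)_i=\sum_{k\in\Omega}c_{i-k}\,\bigl(T(c)^{-1}x\bigr)_k,\qquad i\in\Omega_m .
\]
If $c$ is a covariance, we call $E_c$ a \emph{prediction BC}.
\end{Definition}

For a kernel BC the blurring matrix is
\begin{equation}\label{eq:A}
A(h)=T(h*c)\,T(c)^{-1}.
\end{equation}
A covariance is even, so for a prediction BC the matrix $A'$ is again the blurring matrix of the rotated PSF. Four families will be used.

\begin{enumerate}
\item The zero and periodic BCs are prediction BCs with $T(c)=I$. The covariances are $\one_0$ and the indicator of $n\Z^d$.

\item The reflective and anti-reflective BCs are not kernel BCs. Indeed, $E_c$ extends $Rc$ to $c$, so they would require $c_{-e_1}=c_0$ and $c_{-e_1}=2c_0-c_{e_1}$, respectively. As $T(c)$ is symmetric, either relation gives $c_{\pm e_1}=c_0$, and $T(c)$ has a singular principal submatrix.

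\item Let $q(z)=\sum_{k=0}^pq_kz^k$ be a real polynomial with $q_0=1$ and $p\le n$. For $d=1$ the \emph{recurrence BC} is defined by
\[
\sum_kq_kx_{i-k}=0\quad(i\ge n),\qquad \sum_kq_kx_{i+k}=0\quad(i<0),
\]
and for $d>1$ it acts axis by axis. Suppose that $q$ has no zero in $|z|\le1$, and let $c$ be the covariance of the measure $|q({\rm e}^{\iota\theta})|^{-2}{\rm d}\theta$. For $j\ge1$,
\[
\sum_kq_kc_{j-k}=\int_{-\pi}^{\pi}\frac{{\rm e}^{-\iota j\theta}}{q({\rm e}^{-\iota\theta})}\,{\rm d}\theta=0 .
\]
Since $c$ is even, its translates by $0,\dots,n-1$ satisfy both recurrences. Hence the recurrence BC is the prediction BC with covariance $c\otimes\dots\otimes c$.

\item Let $r,m\ge1$ be integers and $n\ge4rm$. We identify $2n$-periodic sequences with functions on $\mathbb G=(\Z/2n\Z)^d$, which contains $\Omega_m$. Let $\Sigma=[c_{i-k}]_{i,k\in\mathbb G}$ be the multilevel circulant whose eigenvalue at the frequency $\theta\in(\pi/n)\Z^d$ is
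\begin{equation}\label{eq:chat}
\hat c(\theta)=1+\frac1{\omega(\theta)},\qquad \omega(\theta)=m^{2r}\Bigl(n^{-2r}+\sum_{a=1}^d|{\rm e}^{\iota\theta_a}-1|^{2r}\Bigr).
\end{equation}
Then $c$ is a covariance, and $T(c)=R\Sigma R^T$ is SPD. We call $E_c=\Sigma R^TT(c)^{-1}$ the \emph{Sobolev BC} of order $r$ and scale $m$.
\end{enumerate}

\section{Main results: characterization and spectral localization}\label{sec:main-I}

\begin{Theorem}\label{th:kernel}
Let $E$ be a BC of depth $m$, $1\le m\le\infty$, and let $H$ be SPD. The matrix $YA(h)$ is $H$-self-adjoint for every PSF of radius at most $m$ if and only if $E$ is a kernel BC $E_c$ with $H=T(c)^{-1}$.
\end{Theorem}

\begin{pf}
If $E=E_c$ and $H=T(c)^{-1}$, then $HYA(h)=H\,YT(h*c)\,H$ by \eqref{eq:A}, and this matrix is symmetric.

Conversely, let $G=EH^{-1}$, with entries $G(p,k)$ for $p\in\Omega_m$ and $k\in\Omega$. The symmetry of $YA(\one_j)H^{-1}$ means that
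\begin{equation}\label{eq:G}
G(p,k)=G\bigl(\bar k-j,\overline{p+j}\bigr)\qquad\text{whenever } k,\ p+j\in\Omega,\quad |j|_\infty\le m .
\end{equation}
Suppose that $p,p+e_a\in\Omega_m$ and $k,k+e_a\in\Omega$. Choose $j$ so that $p+j$ is the point of $\Omega$ nearest to $p$. Then $|j|_\infty\le m$, and $j_a\ge1-m$ because $p_a\le n-2+m$. So \eqref{eq:G} applies both to $(p,k,j)$ and to $(p+e_a,k+e_a,j-e_a)$. The two right-hand sides coincide, and therefore $G(p,k)=G(p+e_a,k+e_a)$.

For a given difference $p-k$, the admissible indices $k$ form a box, which is connected by such steps. Thus $G(p,k)=c_{p-k}$ for some sequence $c$. Finally $H^{-1}=RG=T(c)$ and $E=GH=E_c$. \qed
\end{pf}

\begin{Remark}
The proof uses only the PSFs $\one_j$, so it is enough to test nonnegative normalized PSFs. For $H=I$ the theorem says that an exterior pixel $i$ may depend only on pixels $k$ with $|i-k|_\infty\ge n$. Thus Euclidean symmetry for all PSFs excludes any use of the neighbouring pixels.
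\end{Remark}

One might hope for more BCs by letting the inner product depend on the PSF, or by asking only for real eigenvalues. A linear space of matrices with real spectra need not have a common symmetrizer \cite{Lax}. For square-summable BCs, however, nothing is gained.

\begin{Theorem}\label{th:rigid}
Let $E$ be a BC of infinite depth with values in $\ell^2(\Z^d)$. If $YA(h)$ has real spectrum for every PSF $h$, then $E$ is a kernel BC.
\end{Theorem}

\begin{pf}
Let $\mathcal L$ be the linear space of all the matrices $YA(h)$, and let $\gamma(z)=(z^i)_{i\in\Omega}$ be the vector of monomials in $z=(z_1,\dots,z_d)$.

\emph{Step 1: $\mathcal L$ is spanned by matrices of rank one.} Put $\phi_k=E\one_k$. Then $\mathcal L$ is spanned by the matrices $[\phi_k(p-i)]_{i,k\in\Omega}$, $p\in\Z^d$. Let $\Phi_k(z)=\sum_p\phi_k(p)z^p$, an $L^2$ function on the torus $|z_1|=\dots=|z_d|=1$, and let $\Phi=(\Phi_k)_{k\in\Omega}$. A real matrix $X$ is orthogonal to $\mathcal L$ in the Frobenius inner product if and only if $\gamma(z)^TX\Phi(z)=0$ almost everywhere.

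A nonzero polynomial vanishes only on a null subset of the torus. The measurable functions, modulo equality almost everywhere, therefore form a vector space over the field $\R(z)$ of rational functions. Choose a basis $\Psi_1,\dots,\Psi_L$ of the span of the $\Phi_k$ over this field, and write $\Phi=\sum_lv_l\Psi_l$. The vectors $v_1,\dots,v_L\in\R(z)^\Omega$ are linearly independent over $\R(z)$. Now $X$ is orthogonal to $\mathcal L$ if and only if all the rational functions $\gamma^TXv_l$ vanish. Taking orthogonal complements gives
\begin{equation}\label{eq:L}
\mathcal L={\rm span}\{\gamma(z)v_l(z)^T:\ 1\le l\le L,\ z\in\R^d,\ v_l\text{ is defined at }z\}.
\end{equation}

\emph{Step 2: a common symmetrizer.} Put $k_l(z,w)=v_l(z)^T\gamma(w)$, a nonzero rational function. For real points $z,w,y$ and real numbers $d_1,d_2,d_3$, the matrix
\[
d_1\gamma(z)v_1(z)^T+d_2\gamma(w)v_1(w)^T+d_3\gamma(y)v_l(y)^T
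\]
belongs to $\mathcal L$. Its nonzero eigenvalues are those of ${\rm diag}(d_1,d_2,d_3)K$, where
\[
K=[\,v_1(z)\ \ v_1(w)\ \ v_l(y)\,]^T\,[\,\gamma(z)\ \ \gamma(w)\ \ \gamma(y)\,].
\]
For generic points Lemma \ref{lem:cycle} applies. We obtain the identity of rational functions
\begin{equation}\label{eq:cycle}
k_1(z,w)\,k_1(w,y)\,k_l(y,z)=k_1(w,z)\,k_l(y,w)\,k_1(z,y).
\end{equation}
Take $l=1$, fix a generic $y$, and put $\alpha(z)=k_1(y,z)/k_1(z,y)$. Then $\alpha(z)k_1(z,w)=\alpha(w)k_1(w,z)$. After replacing $\Psi_1$ by $\Psi_1/\alpha$ we may therefore assume that
\[
v_1(z)^T\gamma(w)=v_1(w)^T\gamma(z).
\]
Evaluate this at $N$ points $w$ for which the vectors $\gamma(w)$ form a basis. It follows that $v_1(z)=S\gamma(z)$ for a constant real matrix $S$, and then that $S=S^T$.

With this normalization \eqref{eq:cycle} becomes $k_1(y,w)k_l(y,z)=k_l(y,w)k_1(y,z)$, that is, $v_1v_l^T=v_lv_1^T$. So every $v_l$ is proportional to $v_1$, and $L=1$. The matrices $\gamma(z)\gamma(z)^T$ span the space $\mathcal H$ of all real multilevel Hankel matrices $[\mu_{i+k}]_{i,k\in\Omega}$. Hence \eqref{eq:L} reads $\mathcal L=\mathcal HS$. Since $Y\in\mathcal L$, the matrix $S$ is invertible, and all matrices in $S\mathcal L$ are symmetric.

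\emph{Step 3: $S$ is definite.} Suppose that $Q=S^{-1}$ is indefinite. Identify $a\in\R^\Omega$ with the polynomial $a^T\gamma(z)$. For $a,b\in\R^\Omega$, not both zero, the linear map
\begin{equation}\label{eq:syz}
(p,q)\mapsto pa+qb\qquad\text{(products of polynomials)}
\end{equation}
on $\R^\Omega\times\R^\Omega$ has $(b,-a)$ in its kernel. The kernel is one-dimensional for $a=1$ and $b=(z_1\cdots z_d)^{n-1}$. This is a condition of maximal rank, so it holds for a dense set of pairs $(a,b)$. Choose such a pair with $a^TQa>0>b^TQb$, and rescale $b$ so that $a^TQa+b^TQb=0$.

The expression $p^TMa+q^TMb$ vanishes for all $M\in\mathcal H$ exactly when $(p,q)$ is in the kernel of \eqref{eq:syz}. So the range of the map $M\mapsto(Ma,Mb)$ on $\mathcal H$ is the orthogonal complement of $(b,-a)$, and it contains $(Qb,-Qa)$. For the corresponding $M$ we have $SMa=b$ and $SMb=-a$. Then $\pm\iota$ are eigenvalues of $SM$, and hence of $MS\in\mathcal L$, a contradiction.

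Thus $S$ or $-S$ is SPD, and Theorem \ref{th:kernel} applies. \qed
\end{pf}

We can now identify the BCs for which flipping gives both symmetry and the absence of outliers.

\begin{Theorem}\label{th:main}
For a BC $E$ of infinite depth, the following are equivalent.
\begin{itemize}
\item[a)] There is an SPD matrix $H$ such that, for every PSF $h$, the matrix $YA(h)$ is $H$-self-adjoint and
\begin{equation}\label{eq:loc}
\sigma(YA(h))\subset[-\|f\|_\infty,\|f\|_\infty].
\end{equation}
\item[b)] $E$ is a prediction BC.
\item[c)] There is a centred stationary random scene $u$, with $Ru$ having a nonsingular covariance matrix, such that for every PSF $h$ the matrix $A(h)$ minimizes $\mathbb E\|R(h*u)-MRu\|^2$ over all $N\times N$ matrices $M$.
\end{itemize}
If $E$ has values in $\ell^2(\Z^d)$, they are also equivalent to the following.
\begin{itemize}
\item[d)] The inclusion \eqref{eq:loc} holds for every PSF $h$.
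\end{itemize}
\end{Theorem}

\begin{pf}
Items b) and c). If $u$ has covariance $c$, the normal equations of the problem in c) are $MT(c)=T(h*c)$. Their unique solution is \eqref{eq:A}. Since the matrices $A(\one_j)$ determine $E$, the two items are equivalent.

Item b) implies Item a). By Theorem \ref{th:kernel}, $YA(h)$ is self-adjoint for $H=T(c)^{-1}$. For $y,z\in\R^\Omega$ put $\hat y(\theta)=\sum_ky_k{\rm e}^{\iota k\cdot\theta}$, and define $\hat z$ likewise. The Cauchy--Schwarz inequality gives
\[
|y^TT(h*c)z|=\Bigl|\int\overline{\hat y}\,f\,\hat z\,{\rm d}\mu\Bigr|\le\|f\|_\infty\bigl(y^TT(c)y\bigr)^{1/2}\bigl(z^TT(c)z\bigr)^{1/2}.
\]
By \eqref{eq:A}, this says that $\|A(h)\|_H\le\|f\|_\infty$. As $Y$ commutes with $H$, it is an isometry for $\|\cdot\|_H$, and \eqref{eq:loc} follows.

Item a) implies Item b). By Theorem \ref{th:kernel}, $E=E_c$ and $H=T(c)^{-1}$. Self-adjointness and \eqref{eq:loc} give $\|A(h)\|_H=\|YA(h)\|_H\le\|f\|_\infty$. With $x=T(c)\one_0$ we obtain
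\[
\Bigl|\sum_jh_jc_{-j}\Bigr|=|x^THA(h)x|\le\|f\|_\infty\|x\|_H^2=c_0\|f\|_\infty .
\]
By the Hahn--Banach and Riesz theorems, there is a complex measure $\mu$ of total variation at most $c_0$ such that $\sum_jh_jc_{-j}={\rm Re}\int f\,{\rm d}\mu$ for every PSF. For $f=1$ the integral has real part $c_0$, so $\mu$ is positive. Hence $c_j=\int\cos(j\cdot\theta)\,{\rm d}\mu$ is a covariance.

Item d) is part of Item a). Conversely, for a square-summable BC, it implies Item a) by Theorems \ref{th:rigid} and \ref{th:kernel}. \qed
\end{pf}

\begin{Corollary}\label{cor:local}
The inclusion \eqref{eq:loc} holds, for every PSF and in every dimension, under any recurrence BC whose polynomial $q$ has no zero in $|z|<1$. In particular it holds under extrapolation by polynomials of degree less than $p$, for $1\le p\le n$. For PSFs of radius one it holds under the reflective and anti-reflective BCs.
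\end{Corollary}

\begin{pf}
For $0<t<1$ the polynomial $q(tz)$ defines a prediction BC, so \eqref{eq:loc} holds for it. Let $t\to1$ and use the continuity of eigenvalues. Polynomial extrapolation is the case $q=(1-z)^p$. At depth one, the cases $p=1$ and $p=2$ coincide with the reflective and anti-reflective BCs. \qed
\end{pf}

\begin{Remark}[Preconditioning]
Consider a prediction BC, and an even PSF $p$ whose generating function $\varphi$ is positive. Then $A(p)^{-1}YA(h)$ is similar to $T(p*c)^{-1}YT(h*c)$. The Cauchy--Schwarz inequality for the measure $\varphi\,{\rm d}\mu$ shows that its eigenvalues are real and bounded in modulus by $\|f/\varphi\|_\infty$.
\end{Remark}

The next result quantifies the trade-off between accuracy and Euclidean symmetry.

\begin{Proposition}\label{prop:price}
Let $E_c$ be a kernel BC, and let $u_i^\pm=\exp(\pm(i_1-\frac{n-1}2)/n)$. If the model errors for the two scenes $u^\pm$ and the two PSFs $\one_{\pm e_1}$ have norm at most $\varepsilon\sqrt N$, then ${\rm cond}\,T(c)\ge(n\varepsilon)^{-2}$.
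\end{Proposition}

\begin{pf}
Let $h=\one_{-e_1}-\one_{e_1}$, $B=YA(h)$ and $\lambda=2\sinh(1/n)\ge2/n$. Then $h*u^\pm=\pm\lambda u^\pm$ and $YRu^\pm=Ru^\mp$. The vector $y=Ru^+-\iota Ru^-$ therefore satisfies $\|(B-\iota\lambda I)y\|\le2\varepsilon\sqrt{2N}$ and $\|y\|\ge\sqrt{2N}$. Since $B$ is self-adjoint for $H=T(c)^{-1}$, we have $\|(B-\iota\lambda I)y\|_H\ge\lambda\|y\|_H$. Hence $\lambda\le2\varepsilon\,({\rm cond}\,H)^{1/2}$. \qed
\end{pf}

Already at the accuracy of the reflective BC, the condition number must grow at least like $n$. Uniform Euclidean error bounds thus cannot come from equivalence of norms.

\section{Main results: accuracy and regularization}\label{sec:main-II}

Throughout this section, $E$ is the Sobolev BC of order $r$ and scale $m$, with $n\ge4rm$, and $h$ is a nonnegative normalized PSF of radius at most $m$. We write
\[
A=A(h),\qquad B=YA,\qquad H=T(c)^{-1},\qquad s=\lceil r/2\rceil .
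\]
By Section \ref{sec:main-I}, $B$ is $H$-self-adjoint and $\sigma(B)\subset[-1,1]$. The main point is Item b) below. It shows that the disagreement between the two norms is confined to the ends $\pm1$ of the spectrum, far from the small eigenvalues that make the problem ill posed.

\begin{Theorem}\label{th:sobolev}
There is a constant $C$, depending only on $d$ and $r$, with the following properties.
\begin{itemize}
\item[a)] If $U$ has bounded continuous derivatives up to order $r$ on $\R^d$, and $u_i=U(i/n)$, then
\[
\|R(h*u)-ARu\|+\|Ru\|_H\le C\,(m/n)^r\sqrt N\,\|U\|_{C^r}.
\]
\item[b)] We have $\|A\|\le C$, and for every $x$,
\[
\|x\|_H\le\|x\|,\qquad \|(I-B^2)^sx\|\le C\|x\|_H .
\]
\item[c)] For $|\zeta|\le2$ with $\zeta\notin[-1,1]$,
\[
\|(B-\zeta I)^{-1}\|\le\frac{C}{|1-\zeta^2|^s\,{\rm dist}(\zeta,[-1,1])}.
\]
In particular, $\|(A'A+\alpha I)^{-1}A'\|\le C\alpha^{-1/2}$ for $0<\alpha\le1$.
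\item[d)] There is an SPD matrix $P$, which can be applied in $O(N\log N)$ operations, such that $\sigma(PT(c))\subset[1,C]$.
\end{itemize}
\end{Theorem}

\begin{pf}
For $u\in\R^{\mathbb G}$ put $\|u\|_*^2=u^T\Sigma^{-1}u$. Since $\Sigma^{-1}ER=R^THR$ is symmetric, $ER$ is an orthogonal projector for this norm. Hence
\begin{equation}\label{eq:proj}
\|Ex\|_*=\|x\|_H,\qquad \|Ru\|_H\le\|u\|_*,\qquad \|u-ERu\|_*\le\|u\|_* .
\end{equation}
Let $\Delta_a$ be the forward difference in direction $a$, and let
\[
|u|_r^2=m^{2r}\Bigl(n^{-2r}\|u\|^2+\sum_a\|\Delta_a^ru\|^2\Bigr),
\]
which is the quadratic form with symbol $\omega$. Minimizing frequency by frequency gives
\begin{equation}\label{eq:split}
\|u\|_*^2=\min_{u=u'+u''}\bigl(\|u'\|^2+|u''|_r^2\bigr)\le\min\{\|u\|^2,|u|_r^2\}.
\end{equation}
Finally put $\xi(\theta)=m\sum_a|{\rm e}^{\iota\theta_a}-1|$. If a circulant $Z$ has a symbol $\psi$ with $|\psi|\le C\min\{1,\xi^r\}$, then $|\psi|^2\hat c\le C$ by \eqref{eq:chat}, and so
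\begin{equation}\label{eq:mult}
\|Zu\|\le C\|u\|_* .
\end{equation}

Let $F$ be convolution with $h$ on $\mathbb G$. It is a contraction for both $\|\cdot\|$ and $\|\cdot\|_*$, and $A=RFE$. We first prove that
\begin{equation}\label{eq:key}
\|RFu-ARu\|\le C\|u\|_* .
\end{equation}
The function $v=u-ERu$ vanishes on $\Omega$, and the left-hand side of \eqref{eq:key} equals $\|RFv\|\le\|v\|_{\ell^2(\Omega_m\setminus\Omega)}$. For $i\in\Omega_m\setminus\Omega$ define $\epsilon\in\{-1,0,1\}^d$ by $\epsilon_a=1$ if $i_a<0$, $\epsilon_a=-1$ if $i_a\ge n$, and $\epsilon_a=0$ otherwise. Since $rm\le n$, the points $i+km\epsilon$ lie in $\Omega$ for $1\le k\le r$. Therefore
\[
v_i=\sum_{k=0}^r(-1)^k\binom rk v_{i+km\epsilon}=:(Z_\epsilon v)_i .
\]
The symbol of the circulant $Z_\epsilon$ has modulus $|{\rm e}^{\iota m\epsilon\cdot\theta}-1|^r\le\min\{2,\xi\}^r$. Summing over the fewer than $3^d$ choices of $\epsilon$, and using \eqref{eq:mult} and \eqref{eq:proj}, we obtain \eqref{eq:key}.

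Item a). Multiply $U$ by a fixed smooth cutoff that equals $1$ on $[-\frac14,\frac54]^d$ and is supported in $(-\frac12,\frac32)^d$, and extend the product with period $2$. This does not change $u$ on $\Omega_m$. For the modified scene $|u|_r\le C(m/n)^r\sqrt N\|U\|_{C^r}$. The claim follows from \eqref{eq:proj}, \eqref{eq:split} and \eqref{eq:key}.

Item b). Taking $u=R^Tx$ in \eqref{eq:proj}, \eqref{eq:split} and \eqref{eq:key} gives $\|x\|_H\le\|x\|$ and $\|A\|\le C$. The estimate \eqref{eq:key} also holds for the rotated PSF, that is, for the pair $A',F^T$. Expanding the power and moving $R$ through one factor at a time, we get
\[
\|(I-A'A)^sRu-R(I-F^TF)^su\|\le C\|u\|_* .
\]
The symbol of $I-F^TF$ satisfies
\[
0\le1-|f|^2=\frac12\sum_{j,k}h_jh_k\,|{\rm e}^{\iota(j-k)\cdot\theta}-1|^2\le\min\{1,2\xi^2\}.
\]
As $2s\ge r$, the bound \eqref{eq:mult} applies to $Z=(I-F^TF)^s$. Thus $\|(I-B^2)^sRu\|\le C\|u\|_*$, and it remains to take $u=Ex$.

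Item c). Let $y=(B-\zeta I)^{-1}b$. Self-adjointness and Item b) give $\|y\|_H\le\|b\|/{\rm dist}(\zeta,[-1,1])$. Write
\[
(1-\lambda^2)^s-(1-\zeta^2)^s=(\lambda-\zeta)\pi_\zeta(\lambda),
\]
where the polynomial $\pi_\zeta$ has bounded coefficients for $|\zeta|\le2$. By Item b),
\[
|1-\zeta^2|^s\|y\|\le\|(I-B^2)^sy\|+\|\pi_\zeta(B)b\|\le C(\|y\|_H+\|b\|).
\]
The distance is at most $2$, so the first bound follows. For the second, note that $A'=BY$, and that $(B^2+\alpha I)^{-1}B$ is the mean of the two matrices $(B\pm\iota\sqrt\alpha\,I)^{-1}$.

Item d). We combine the fictitious space method \cite{Nep} with a discrete form of the extension of Hestenes \cite{Hest}. Suppose that $J:\R^\Omega\to\R^{\mathbb G}$ has $O(N)$ nonzero entries and satisfies
\begin{equation}\label{eq:J}
RJ=I,\qquad \|JRu\|_*\le C\|u\|_* .
\end{equation}
Then $\|x\|_H\le\|Jx\|_*=\|JREx\|_*\le C\|x\|_H$ by \eqref{eq:proj}, and $P=J^T\Sigma^{-1}J$ has the required properties.

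To construct $J$, let first $d=1$. Choose $a_1,\dots,a_r$ with $\sum_ka_kk^p=(-1)^p$ for $0\le p<r$. For a $2n$-periodic sequence $u$, let $v=u$ on $\Omega$ and
\[
v_{-j}=\sum_{k=1}^ra_ku_{kj},\qquad v_{n-1+j}=\sum_{k=1}^ra_ku_{n-1-kj}\qquad(j\ge0).
\]
We claim that $\|\Delta^pv\|_{\ell^2([-n,2n])}\le C\|\Delta^pu\|$ for $0\le p\le r$. There are three kinds of stencil for $\Delta^pv$.
\begin{itemize}
\item If the stencil lies in $\Omega$, then $\Delta^pv=\Delta^pu$.
\item If it lies in $(-\infty,0]$ or in $[n-1,\infty)$, then $\Delta^pv$ is a combination of $p$th differences of $u$ with steps $k\le r$. Each of these is a fixed combination of values of $\Delta^pu$, and each value is used a bounded number of times.
\item For the at most $2r$ remaining stencils, $\Delta^pv$ is a fixed linear functional of $r^2+1$ consecutive values of $u$. By the choice of the $a_k$ it annihilates polynomials of degree less than $p$, so it is again a fixed combination of values of $\Delta^pu$.
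\end{itemize}
This proves the claim.

Let $\chi$ be a fixed smooth function that equals $1$ on $[0,1]$ and is supported in $(-\frac1{2r},1+\frac1{2r})$. The sequence $\chi(i/(n-1))v_i$ depends only on $Ru$, and its support is shorter than $2n$. Let $J_1Ru$ be its $2n$-periodic extension. Then $RJ_1=I$ and $\|J_1Ru\|\le C\|u\|$. The discrete Leibniz rule, followed by a comparison of symbols, gives
\[
\|\Delta^rJ_1Ru\|\le C\sum_{p=0}^rn^{p-r}\|\Delta^pu\|\le C\bigl(\|\Delta^ru\|+n^{-r}\|u\|\bigr).
\]
For general $d$ let $J=J_1\otimes\dots\otimes J_1$. The difference $\Delta_a$ commutes with the factors of $JR$ that act in the other directions. So $JR$ is bounded for both $\|\cdot\|$ and $|\cdot|_r$, and \eqref{eq:J} follows from \eqref{eq:split}. \qed
\end{pf}

Given data $g$, a noise level $\delta>0$ and a number $\tau>1$, we define the restoration $x^\delta$ in two stages.
\begin{enumerate}
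\item Apply MINRES in the $H$ inner product to $YAx=Yg$, starting from zero. Stop at the first iterate $x_k$ with $\|g-Ax_k\|_H\le\tau\delta$.
\item Starting from $x_k$, perform $s$ reblurring steps $z\leftarrow z+A'(g-Az)$, and call the result $x^\delta$.
\end{enumerate}

\begin{Theorem}\label{th:reg}
Let $\nu,\rho>0$, and suppose that
\[
x=(A'A)^{\nu/2}w+y,\qquad \|w\|_H\le\rho,\qquad \|g-Ax\|+\|y\|_H\le\delta .
\]
Then
\[
\|x^\delta-x\|\le C\bigl(\rho^{1/(\nu+1)}\delta^{\nu/(\nu+1)}+\delta\bigr),
\]
where $C$ depends only on $d$, $r$, $\nu$ and $\tau$.
\end{Theorem}

\begin{pf}
We have $(A'A)^{\nu/2}=|B|^\nu$. Since $\|\cdot\|_H\le\|\cdot\|$ and $\|B\|_H\le1$, we also have $\|Yg-B(x-y)\|_H\le\delta$. Theorem \ref{th:minres}, applied to $x-y$, gives
\[
\|x_k-x\|_H\le C\rho^{1/(\nu+1)}\delta^{\nu/(\nu+1)}+\delta .
\]
After the second stage,
\[
x^\delta-x=(I-B^2)^s(x_k-x)+\sum_{l=0}^{s-1}(I-B^2)^lA'(g-Ax).
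\]
By Item b) of Theorem \ref{th:sobolev}, the two terms have Euclidean norm at most $C\|x_k-x\|_H$ and $C\delta$. \qed
\end{pf}

\begin{Remark}[Optimality]
The hypotheses hold under the usual Euclidean conditions $y=0$, $\|w\|\le\rho$ and $\|g-Ax\|\le\delta$. For $\delta\le\rho$ the term $\delta$ can be dropped from the bound. The rate cannot be improved at the noise levels $\delta=\rho|\lambda|^{\nu+1}$, where $\lambda$ is a nonzero eigenvalue of $B$. Indeed, if $v$ is a real unit eigenvector, both images $\pm\rho|\lambda|^\nu v$ are compatible with $g=0$, and their norm is $\rho^{1/(\nu+1)}\delta^{\nu/(\nu+1)}$. The term $y$ allows a smooth background that satisfies no source condition. By Item a) of Theorem \ref{th:sobolev}, a $C^r$ background and its model error contribute only $O((m/n)^r\sqrt N)$ to $\delta$.
\end{Remark}

\begin{Remark}[Cost]
By \eqref{eq:A}, the first stage is ordinary preconditioned MINRES for the symmetric system $YT(h*c)z=Yg$, with preconditioner $T(c)$ and $x=T(c)z$. It uses a short recurrence and supplies the residual norm needed for stopping. A step requires one Toeplitz product and one solve with $T(c)$. By Item d) of Theorem \ref{th:sobolev}, preconditioned conjugate gradients perform this solve to relative accuracy $\varepsilon$, in the energy norm, in $O(N\log N\log(1/\varepsilon))$ operations. Theorem \ref{th:reg} refers to exact solves.
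\end{Remark}

In the last result the data are generated by the whole scene, including its unobserved part, and the source condition is imposed on the scene. The power spectrum of a stationary field on $\mathbb G$ is the symbol of its circulant covariance matrix.

\begin{Corollary}\label{cor:scene}
Let $\nu$ be a positive integer, $\varrho>0$ and $0<p<1$. Let $u$ be a centred stationary field on $\mathbb G$ whose power spectrum is at most $\varrho^2\hat c\,|f|^{2\nu}$. Let $g=R(h*u)+\eta$ with $\mathbb E\|\eta\|^2\le\varsigma^2N$, and put $\varepsilon=\varsigma+\varrho\sqrt{m/n}$. There are constants $\Lambda$ and $C$, depending only on $d,r,\nu,\tau$ and $p$, such that for $\delta=\Lambda\varepsilon\sqrt N$, with probability at least $1-p$,
\[
N^{-1/2}\|x^\delta-Ru\|\le C\bigl(\varrho^{1/(\nu+1)}\varepsilon^{\nu/(\nu+1)}+\varepsilon\bigr).
\]
\end{Corollary}

\begin{pf}
Let $\mathcal B=\mathcal YF$, where $(\mathcal Yu)_i=u_{\bar i}$ on $\mathbb G$. The matrix $\mathcal B$ is symmetric, it commutes with $\Sigma$, and $\mathcal B^2=F^TF$. The hypothesis says that ${\rm Cov}(u)\le\varrho^2\mathcal B^\nu\Sigma\mathcal B^\nu$. Applying the pseudoinverse of $\mathcal B^\nu$, we obtain a field $w$ with $u=\mathcal B^\nu w$ almost surely and ${\rm Cov}(w)\le\varrho^2\Sigma$. In particular $\mathbb E\|Rw\|_H^2\le\varrho^2N$.

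Put $D=R\mathcal B-BR=Y(RF-AR)$. This matrix has at most $2dmn^{d-1}$ nonzero rows, and $\|D\mathcal B^l\Sigma^{1/2}\|\le C$ for every $l\ge0$ by \eqref{eq:key}. Hence $\mathbb E\|D\mathcal B^lw\|^2\le C\varrho^2(m/n)N$. Moreover,
\[
Ru=B^\nu Rw+y,\qquad y=\sum_{l=0}^{\nu-1}B^{\nu-1-l}D\mathcal B^lw,\qquad g-ARu=\eta+YD\mathcal B^\nu w .
\]
By Markov's inequality there is a constant $\Lambda$ such that, with probability at least $1-p$,
\[
\|Rw\|_H\le\Lambda\varrho\sqrt N,\qquad \|g-ARu\|+\|y\|_H\le\Lambda\varepsilon\sqrt N .
\]
Since $B^\nu=|B|^\nu\,{\rm sign}(B)^\nu$ and $\|{\rm sign}(B)\|_H\le1$, Theorem \ref{th:reg} applies. \qed
\end{pf}

The factor $\hat c$ lets the power spectrum grow like $(m|\theta|)^{-2r}$ down to frequencies of order $1/n$. The corollary therefore covers scenes whose low-frequency content is far larger than $\varrho$.

\section{A worked example}\label{sec:ex}

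The following example can be checked by hand. Let $d=1$, $n=5$, $h_0=1/3$ and $h_{-2}=2/3$, with all other coefficients zero. The reflective BC and constant extrapolation both reproduce constants. They give, respectively,
\[
A_1=\frac13\begin{bmatrix}1&0&2&0&0\\0&1&0&2&0\\0&0&1&0&2\\0&0&0&1&2\\0&0&0&2&1\end{bmatrix},\qquad
A_2=\frac13\begin{bmatrix}1&0&2&0&0\\0&1&0&2&0\\0&0&1&0&2\\0&0&0&1&2\\0&0&0&0&3\end{bmatrix}.
\]
The characteristic polynomials of $3YA_1$ and $3YA_2$ are
\[
(\lambda-3)(\lambda^4-4\lambda^2-1)\qquad\text{and}\qquad(\lambda-3)(\lambda^4-6\lambda^2+1).
\]
Thus $YA_1$ has two purely imaginary eigenvalues, and $A_1'A_1+\alpha I$ is singular at $\alpha=(\sqrt5-2)/9\approx0.026$. The eigenvalues of $YA_2$ are $1$ and the four numbers $(\pm1\pm\sqrt2)/3$, in agreement with Corollary \ref{cor:local}. The example also shows that, for the reflective BC, the restriction to radius one in that corollary is needed.

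\section{Conclusions}\label{sec:end}

A linear BC makes all flipped blurring matrices self-adjoint in one inner product, without outliers, exactly when it is the best linear predictor of a stationary scene. This class contains BCs of every order of accuracy. For the Sobolev BCs and nonnegative normalized PSFs, MINRES followed by a fixed number of reblurring steps has optimal H\"older rates, with constants that do not depend on the image size or on the PSF.

The following questions are not settled here.
\begin{itemize}
\item Theorem \ref{th:rigid} needs square summability, and it uses PSFs of all radii and signs. Which BCs give real spectra for all PSFs of a fixed radius, or for all nonnegative PSFs?
\item The Sobolev BCs are not local. Does an analogue of Theorem \ref{th:reg} hold for polynomial extrapolation?
\item How accurately must the systems with $T(c)$ be solved for Theorem \ref{th:reg} to remain valid?
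\item We have not carried out numerical experiments. A comparison with the reflective and anti-reflective BCs on photographs, with a covariance estimated from the data, is the natural next step.
\end{itemize}

\end{document}
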